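# The robust trade polytope is determined by its diagonal

Claude

*Autonomous unpublished manuscript*

**Abstract** A seller and a buyer with valuations in $\{1,\dots,m\}$ may trade an indivisible good. Pınar (2018) gave an integer linear formulation for robust trade in this setting, and his main theorem states that its linear relaxation is an $m$-simplex whose vertices are posted price mechanisms. A short, self-contained proof of this theorem is given. The equality constraints determine the matrix of trade probabilities from its diagonal, and the diagonals of the posted prices $1,\dots,m$ are the unit vectors. Hence the diagonal of a feasible point lists its weights as a mixture of posted prices. It is also shown that the relaxation describes exactly those budget balanced, dominant strategy, ex-post individually rational rules for which certain adjacent incentive constraints are tight, and that tightness cannot be omitted.

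**Keywords** Bilateral trade · Posted prices · Dominant strategies · Integral polytopes · Discrete types

## 1 Introduction and background

A simple way to organize trade between a seller and a buyer with private valuations is to announce a price and let the good change hands if both accept it. Neither party gains by misreporting or loses by participating, and no subsidy is needed. Hagerty and Rogerson (1987) showed that, with continuous valuations, these three properties leave essentially no other possibility, apart from drawing the price at random. Pınar (2018) studied valuations in $\{1,\dots,m\}$ by means of an integer linear formulation. His main result (Theorem 2 there) is that the linear relaxation is an $m$-simplex with posted prices as its vertices, together with an explicit description of the convex hull of the binary solutions.

The proof in Pınar (2018) has two stages. The binary solutions are first generated by a recursion on tables, with completeness of the list left to direct calculation. Their convex hull is then identified with the relaxation by an induction on $m$, whose inductive step is left to the reader. We know of no other proof of this theorem.

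Our contribution is to replace both stages by the single identity

$$p=\sum_{r=1}^m p_{rr}\,p^{(r)},$$

where $p$ is any feasible matrix of trade probabilities and $p^{(r)}$ is the matrix of the posted price $r$. The identity holds because the difference of its two sides cannot have a non-zero entry nearest to the diagonal. The argument treats fractional and binary points together, involves no passage from $m$ to $m+1$, and uses only $m+1$ of the inequality constraints. It relies on no earlier result. As a supplement, we correct Theorem 1 of Pınar (2018), which relates the formulation to the incentive constraints. Its sufficiency part follows from the identity, while its necessity part needs an additional hypothesis. The main theorem is unaffected by this correction.

The identity is a discrete form of the randomized price representation of Hagerty and Rogerson (1987) and Čopič and Ponsatí (2016), and the idea of equating the two traders' payment formulas goes back to the former paper. Lin et al. (2026) prove an almost-everywhere version of that representation for measurable mechanisms. For deterministic mechanisms with continuous types, short arguments appear in Yoon (2021) and in Babaioff et al. (2026, Proposition 3.7), but such arguments do not address fractional vertices. Babaioff et al. (2026) also use the fact that the budget condition at a pair of valuations involves only pairs lying between them, in order to construct mechanisms that burn money. Here the same triangular structure gives uniqueness. For discrete types, Kargar et al. (2018) show that dominant strategies and ex-post individual rationality admit mechanisms other than posted prices, and they recover posted prices under a further property called allocation maximality.

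Section 2 states the formulation, and Sect. 3 proves the main theorem. Section 4, which is not needed for that proof, returns to the incentive constraints.

## 2 The formulation

We keep the notation of Pınar (2018). Let $m\ge1$ and $T=\{1,\dots,m\}$. When the seller reports $i\in T$ and the buyer reports $j\in T$, trade takes place with probability $p_{ij}\in[0,1]$, and the expected payment from the buyer to the seller is $x_{ij}$. The pair $(p,x)$ is an *allocation rule*.

Let $P_m$ be the polytope of matrices $p\in\mathbb R^{T\times T}$ such that

$$(j-i)\,p_{ij}=\sum_{k=i}^{j-1}p_{ik}+\sum_{\ell=i+1}^{j}p_{\ell j},\qquad \forall\, i\le j, \tag{1}$$

$$p_{ij}\ \text{is weakly decreasing in } i \text{ and weakly increasing in } j, \tag{2}$$

$$p_{ij}=0\quad\forall\, i>j,\qquad 0\le p_{ij}\le 1\quad \forall\, i,j\in T. \tag{3}$$

This is the feasible set of the problem **TRB-LP** of Pınar (2018). Its binary points are the solutions of the problem **TRB**, and $X_m$ denotes their convex hull. The payments attached to $p\in P_m$ are

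$$x_{ij}=j\,p_{ij}-\sum_{k=i}^{j-1}p_{ik}=i\,p_{ij}+\sum_{\ell=i+1}^{j}p_{\ell j}, \tag{4}$$

where the two expressions agree by (1). Empty sums are zero, so $x_{ij}=0$ for $i>j$.

For $r=0,1,\dots,m$, the *posted price mechanism with price $r$* is the rule $(p^{(r)},\,r\,p^{(r)})$, where

$$p^{(r)}_{ij}=\begin{cases}1&\text{if } i\le r\le j,\\ 0&\text{otherwise.}\end{cases}$$

No seller accepts the price $0$, so $p^{(0)}=0$. For $r\ge 1$, the diagonal of $p^{(r)}$ is the $r$th unit vector.

## 3 The polytope and its extreme points

The following is Theorem 2 of Pınar (2018). His formula (22) is obtained from (5) below by writing $\alpha_{r+1}=\lambda_r$ and listing the entries in the order $p_{11},p_{12},p_{22},p_{13},\dots,p_{mm}$.

**Theorem 1**

1. *The polytope $P_m$ is an $m$-simplex with extreme points $p^{(0)},\dots,p^{(m)}$, and these are its only binary points. With the payments (4), the point $p^{(r)}$ is the posted price mechanism with price $r$.*
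2. *The convex hull of the binary points is*

$$X_m=P_m=\Big\{\Big(\sum_{r=i}^{j}\lambda_r\Big)_{i,j\in T}\ :\ \lambda_1,\dots,\lambda_m\ge0,\ \ \sum_{r=1}^m\lambda_r\le1\Big\}. \tag{5}$$

*Proof* Each $p^{(r)}$ clearly satisfies (2) and (3). If $i\le r\le j$, then (1) reads $j-i=(j-r)+(r-i)$, and (4) gives $x_{ij}=r$. Otherwise every term in (1) and (4) is zero. Thus $p^{(r)}\in P_m$, and its payments are those of the posted price $r$.

Now let $p\in P_m$ and put $q=p-\sum_{r=1}^m p_{rr}\,p^{(r)}$. Then $q$ satisfies the homogeneous linear equations (1) and vanishes on and below the diagonal. If $q\ne0$, choose $q_{ij}\ne0$ with $j-i$ as small as possible. In equation (1) for $q$ at $(i,j)$, the left side is non-zero because $j>i$. The right side is zero because all its entries are nearer to the diagonal. This contradiction proves

$$p=\sum_{r=1}^m p_{rr}\,p^{(r)}. \tag{6}$$

The weights $p_{rr}$ are non-negative, and the $(1,m)$ entry of (6) gives $\sum_r p_{rr}=p_{1m}\le1$. Assigning the remaining weight to $p^{(0)}=0$, we obtain

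$$P_m=\operatorname{conv}\{p^{(0)},\dots,p^{(m)}\},$$

which, written entry by entry, is the set on the right of (5). These $m+1$ points are affinely independent, since their diagonals are the origin and the unit vectors of $\mathbb R^m$. They are therefore the vertices of an $m$-simplex. Finally, if $p$ is binary, the weights in (6) are zeros and ones with sum at most one, so $p$ is one of the $p^{(r)}$. Hence $X_m=P_m$. □

The decomposition of $p$ used no inequalities other than $p_{rr}\ge0$ for $r\in T$ and $p_{1m}\le1$. Given the equality constraints, these $m+1$ inequalities therefore imply monotonicity and all the remaining bounds. The weights also have a direct meaning: the probability of posting the price $r$ is the probability of trade when both parties report $r$.

## 4 Relation to the incentive constraints

The utilities of the seller and the buyer under truthful reporting are

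$$U_1(i,j)=x_{ij}-i\,p_{ij},\qquad U_2(i,j)=j\,p_{ij}-x_{ij}.$$

Budget balance is built in, as the same payment appears in both. An allocation rule is *dominant strategy incentive compatible* (DIC) if

$$U_1(i,j)\ge x_{kj}-i\,p_{kj},\qquad U_2(i,j)\ge j\,p_{i\ell}-x_{i\ell},\qquad\forall\, i,j,k,\ell\in T. \tag{7}$$

It is *ex-post individually rational* (EIR) if it can be carried out with payments made only upon trade, at a possibly random price in $\{i,\dots,j\}$. This is equivalent to

$$U_1(i,j)\ge0,\qquad U_2(i,j)\ge0,\qquad\forall\, i,j\in T. \tag{8}$$

Indeed, EIR gives (8) on taking expectations. Conversely, (8) gives $x_{ij}=0$ when $p_{ij}=0$. When $p_{ij}>0$, it gives $i\le x_{ij}/p_{ij}\le j$, so this ratio is the mean of a lottery over the prices $i$ and $j$.

Theorem 1 of Pınar (2018), with the remark following it, asserts that DIC and EIR together are equivalent to (1)–(4). The necessity part fails even for binary $p$. Take $m=2$, $p_{12}=1$ and $x_{12}=3/2$, with all other entries zero. This rule trades exactly when both parties accept the expected price $3/2$, so it satisfies (7) and (8). However, (1) would require $p_{12}=p_{11}+p_{22}=0$.

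The reason is that, with discrete types, the incentive constraints bound the payments without determining them. Call a rule *tight* if the seller is indifferent to overstating, and the buyer to understating, by one unit whenever $i<j$:

$$U_1(i,j)=x_{i+1,j}-i\,p_{i+1,j},\qquad U_2(i,j)=j\,p_{i,j-1}-x_{i,j-1},\qquad\forall\, i<j. \tag{9}$$

Binding adjacent constraints are the usual discrete substitute for the envelope formula; see Vohra (2011). With this hypothesis the equivalence holds.

**Proposition 1** *For an allocation rule $(p,x)$ the following are equivalent:*

(a) *the rule is DIC, EIR and tight;*

(b) *$p\in P_m$ and $x$ is given by (4);*

(c) *the rule is a convex combination of the posted price mechanisms with prices $0,1,\dots,m$.*

*Proof* Assume (a). We have

$$U_1(i,j)+U_2(i,j)=(j-i)\,p_{ij}. \tag{10}$$

By (8), it follows that $p_{ij}=x_{ij}=0$ for $i>j$, and that both utilities vanish for $i=j$. Equations (9) can be written as $U_1(i,j)=U_1(i+1,j)+p_{i+1,j}$ and $U_2(i,j)=U_2(i,j-1)+p_{i,j-1}$. Summing from the diagonal gives

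$$U_1(i,j)=\sum_{\ell=i+1}^{j}p_{\ell j},\qquad U_2(i,j)=\sum_{k=i}^{j-1}p_{ik},\qquad\forall\, i\le j.$$

These are the formulas (4), and substituting them in (10) gives (1). Adding the constraints (7) for two types imitating each other gives $(k-i)(p_{ij}-p_{kj})\ge0$ and $(j-\ell)(p_{ij}-p_{i\ell})\ge0$, which is (2). Hence (b) holds.

Since (4) is linear in $p$, Theorem 1 shows that (b) implies (c).

Conditions (7)–(9) are preserved under convex combinations, so to deduce (a) from (c) it suffices to consider one posted price $r$. A report decides only whether the trader accepts $r$, and a truthful report accepts exactly when trading at $r$ gives non-negative utility. This proves (7) and (8). Changing the seller's report from $i$ to $i+1$ can alter the outcome only if $i=r$, and then the seller's utility is zero either way. The same holds when the buyer's report changes from $j$ to $j-1$, with $j=r$. This proves (9). □

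## 5 Concluding remarks

The budget balance equations (1) form a triangular system whose free variables are the $m$ diagonal entries, and the posted prices $1,\dots,m$ are the corresponding basis of solutions. Integrality of the relaxation, the list of binary solutions and the formula for their convex hull all follow by expanding a feasible point in this basis. By Proposition 1, a planner who optimizes over $P_m$ is optimizing over the tight DIC and EIR rules, that is, over lotteries of integer posted prices.
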